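# Sharp efficiency bounds for overlap weighted Cox regression with multiple or factorial treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap weights are favored in propensity score weighted Cox regression for their precision, but their optimality is known only for additive estimands under homoscedasticity conditions. We prove efficiency guarantees for marginal hazard ratios that require neither homoscedasticity nor a lower bound on the propensity scores. The criterion is the total asymptotic variance of the pairwise log hazard ratios, or the variance of a single factorial contrast. Suppose first that treatment has no effect given the covariates and that censoring is independent and common to all groups. Then no balancing weights computed from the true propensity scores give a Cox estimator with less than 0.266 times the variance of overlap weighting. If individual risks are at most $p\le 1-e^{-2}$, no regular estimator in any target population has less than $1-p$ times that variance. With three or more treatments, this second bound requires an estimand that assigns hazard ratio one to treatments with equal survival curves, and we show by example that it can fail otherwise. Both constants are sharp, and the overlap population is the unique minimax choice. For bounded nonzero effects and treatment-dependent censoring, we bound the efficiency relative to all regular estimators of the Cox limit in any target population. Under a conditional Cox model with largest hazard ratio $\Theta$, the worst-case efficiency tends to $4\Theta/(1+\Theta)^2$ as risks and censoring differences vanish.

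**Keywords: causal inference, factorial design, hazard ratio, multiple treatment, overlap weights, relative efficiency, semiparametric bound**

## 1 Introduction

A propensity score weighted Cox model estimates marginal hazard ratios (MHRs) in a target population that is determined by the weights. Zhao, Yang and Li [1] developed this method for multiple and factorial treatments and for the class of balancing weights [2]. In their simulations and application, overlap weighting (OW) was more precise than inverse probability weighting (IPW). The theoretical support they cite is that OW minimizes the total variance of pairwise comparisons [3]. That theorem, like its predecessors for two treatments [2, 4], concerns differences in means and assumes a constant conditional variance. Survival outcomes are far from homoscedastic: the event indicator of a patient with 10% risk has nine times the variance of that of a patient with 1% risk. How much precision can an analyst lose by using the overlap weighted Cox model?

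Existing results do not answer this question. Cheng et al. [5] and Zeng et al. [6] studied the optimality of OW for additive survival estimands, again under homoscedasticity conditions. The closest work on hazard ratios is by Yang, Liu and Li [7]. For two treatments and a given weight, they separate the variance of the Cox estimator into a term suitable for sample size calculation and a remainder that depends on the outcome distribution. Other authors improve the estimator for a fixed population by augmentation or calibration [8–10]. To our knowledge, no bound is available on what can be gained by changing the population, the estimator, or both.

In this paper, we derive such bounds. Our contributions are in three parts.

First, under the null hypothesis with common censoring, the variance of the OW Cox estimator depends on the outcome distribution only through an event probability. Its efficiency relative to any other known balancing weights is at least $0.2664\ldots$, and this constant is sharp (Section 2.3).

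Second, in the same setting, its efficiency relative to every regular estimator of a hazard ratio summary, in every target population, is at least $1-p$ when individual risks are at most $p\le 1-e^{-2}$. This is also sharp. The competitor may choose its population with full knowledge of the outcome distribution. We show that two and three treatments behave differently here, and that OW is exactly minimax (Section 2.4).

Third, a guarantee that is uniform in the degree of overlap persists under bounded nonzero effects, for estimators of the Cox limit (Section 2.5).

The results are in the spirit of the bound of Hodges and Lehmann [11] for the Wilcoxon test. Their rare-event form has an ancestor in the efficiency of the Mantel–Haenszel estimator of a common rate ratio near the null [12]. That estimator targets one conditional parameter, whereas the MHR is not collapsible and changes with the population.

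## 2 Efficiency of the overlap weighted hazard ratio estimator

### 2.1 Weighted marginal Cox model and variance criterion

We observe $n$ independent copies of $(X,Z,U,\delta)$, with covariates $X$, treatment $Z\in\{0,\ldots,J\}$, observed time $U=\min(T,C)$ and event indicator $\delta=\mathbf 1\{T\le C\}$. Follow-up ends at $T_0$, so $C\le T_0$. Let $T(z)$ and $C(z)$ be the potential times, and let $e_z(x)=\Pr(Z=z\mid X=x)$. As in [1], we assume (A1) consistency; (A2) weak unconfoundedness; (A3) $e_z(x)>0$; and (A4) $C(z)\perp\{T(z),X\}\mid Z=z$.

Write $G_z(t)=\Pr(C\ge t\mid Z=z)$, and assume $G_z(T_0)>0$. Given $X=x$, the time $T(z)$ has a density $f_z(t\mid x)$ on $[0,T_0]$, with distribution function $F_z$ and survival function $S_z$. We call $F_z(T_0\mid x)$ the *individual risk*, and put $q_z(x)=\Pr(\delta=1\mid X=x,Z=z)$.

A *tilting function* $h(x)\ge0$ with $0<Eh(X)<\infty$ defines the weights $w_z=h/e_z$ and a target population with survival curves
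$$S_z^h(t)=E\{h(X)S_z(t\mid X)\}/Eh(X).$$
Let $F_z^h=1-S_z^h$ and $\Lambda_z^h=-\log S_z^h$, and let $f_z^h$ be the density. We always require $0<F_z^h(T_0)<1$. IPW corresponds to $h\equiv1$. OW corresponds to
$$H(x)=\Big\{\sum_z 1/e_z(x)\Big\}^{-1},\qquad \omega_z(x)=H(x)/e_z(x),\qquad \sum_z\omega_z(x)=1 .$$

Let $\mathbf u_0,\ldots,\mathbf u_J$ be the coordinate vectors of $\mathbb R^{J+1}$, and let $w_i=w_{Z_i}(X_i)$. The weighted Cox estimator $\hat\tau^h$ solves
$$\sum_{i=1}^n w_i\delta_i\left\{\mathbf u_{Z_i}-\frac{\sum_{l:U_l\ge U_i}w_l\exp(\tau_{Z_l})\mathbf u_{Z_l}}{\sum_{l:U_l\ge U_i}w_l\exp(\tau_{Z_l})}\right\}=0,\qquad\tau_0=0. \tag{1}$$
We call its probability limit $\tau^h$ the *Cox limit*. It is the vector of log MHRs when proportional hazards (PH) holds in the target population [1].

Fix a contrast matrix $\mathbf L$ whose columns $\ell_0,\ldots,\ell_J$ satisfy
$$\sum_z\ell_z=0,\qquad\|\ell_z\|=1. \tag{2}$$
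The *variance* of an estimator of $\mathbf L\tau$ means the trace of the covariance matrix of its $\sqrt n$-scaled limit law. The *pairwise criterion* has rows $(\mathbf u_j-\mathbf u_k)'/\sqrt J$ for $j<k$. It is the total variance used in [3], divided by $J$.

We write $V(h)$ for the variance of $\mathbf L\hat\tau^h$ with the true weights, whenever $E(w_Z^2)=E(h^2/H)$ is finite. We write $\tilde V$ for the variance of the OW estimator with estimated weights. These come from maximum likelihood in a correctly specified multinomial logistic model with square-integrable regressors and nonsingular information. A statement about $V_{\rm OW}$ holds for both $V(H)$ and $\tilde V$.

### 2.2 A special case: factorial treatments

In a $2\times2$ design with groups $(00,10,01,11)$, the single row $\mathbf L=(1,-1,-1,1)$ satisfies (2) and gives the interaction $\tau_3-\tau_1-\tau_2$. Up to scale, every main effect and interaction of a $2^K$ design is such a row of signs. The results for general $\mathbf L$ therefore apply to each factorial effect separately.

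### 2.3 Comparison with all balancing weights

We begin at the null hypothesis, where variances determine local power and sample size:

**(N)** $f_z(t\mid x)=f(t\mid x)$ and $G_z=G$ for all $z$.

Under (N) we drop the subscript $z$ from outcome quantities. The dependence of treatment and survival on $X$ is unrestricted.

**Theorem 1.** *Under (N),*
$$\tilde V\le V(H)=\frac1{E\{H(X)\delta\}}.$$

This extends Schoenfeld's formula [13] to confounded studies with any number of treatments. For two treatments, it shows that the working variance of [7] is exact for OW under (N). The inequality is a projection effect [14]. It is known for IPW [15], and it can fail for OW away from the null [16].

To compare OW with other weights, define
$$\rho(u)=\frac{\int_0^u|1-v|e^{-v}dv}{1-e^{-u}},\qquad c(d)=\rho\big(\min\{-\log(1-d),\,u_*\}\big)^2,$$
where $u_*=1.5162\ldots$ is the positive root of $u-1+e^{-u}=2/e$. The function $c$ is nonincreasing, $c(d)=1-d+O(d^2)$, and its minimum is $c_*=(u_*-1)^2=0.2664\ldots$.

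**Theorem 2.** *Assume (N), and let $0<d<1$.*

*(a) Every tilting function with $E(h^2/H)<\infty$ and $F^h(T_0)\le d$ satisfies*
$$V(h)\ge c(d)\,V(H)\ge c_*V(H).$$

*(b) Over the laws satisfying (N), $E(1/H)<\infty$ and $\Pr(T\le T_0)\le d$, the ratio $V(1)/V(H)$ of the IPW variance to the OW variance has infimum $c(d)$ and supremum $\infty$.*

The bound uses only the average risk in the competing population. It holds because the Cox estimator sees time only through ranks. In every target population, the martingale residual is that of a censored unit exponential variable, and this fact takes the place of homoscedasticity.

### 2.4 Comparison with all regular estimators

A competitor can improve on $V(h)$ by estimating the propensity scores, adding an outcome model, or weighting event times differently. We now cover all of these at once.

A *smooth submodel* keeps the law of $(X,Z)$ and the censoring laws fixed, and replaces the densities on $[0,T_0]$ by
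$$f_z^\epsilon(t\mid x)=f_z(t\mid x)\{1+\epsilon'b_z(t,x)+O(\|\epsilon\|^2)\}. \tag{3}$$
Here $\epsilon$ is finite-dimensional, $b_z$ is bounded, and the remainder is uniform. An estimator is *regular* if, in each smooth submodel, its $\sqrt n$-scaled error under $\epsilon=a/\sqrt n$ has a limit law free of $a$. An estimator of $\mathbf L\tau^h$ is *PH-regular* if this is required only for submodels that satisfy PH in the population $h$. These requirements are weaker than the usual ones, and they allow the estimator to know the propensity scores.

A *hazard ratio summary* is a map from the curves $(S_0^h,\ldots,S_J^h)$ to a vector $\beta$, with $\beta_0=0$, that has the following properties.

- **(S1)** Under PH, $\beta$ is the vector of log MHRs.
- **(S2)** If $S_j^h=S_k^h$, then $\beta_j=\beta_k$.
- **(S3)** It is differentiable at the null. That is, there is a linear map $\dot\beta$ such that densities $f^h(t)\{1+\epsilon'b_z(t)+O(\|\epsilon\|^2)\}$, with $b_z$ bounded, give $\beta=\dot\beta(\epsilon'b_0,\ldots,\epsilon'b_J)+o(\|\epsilon\|)$.

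Examples are the Cox limit under common censoring, the Cox limit without random censoring, and log ratios of cumulative hazards.

Under (N), the event probability is $q(x)=E\{F(C\mid x)\}$. Let $r(x)=E\{F(C\mid x)/S(C\mid x)\}$ be the corresponding mean odds. Let $\kappa_h=\max\{1,\Lambda^h(T_0)-1\}$, which equals one when $F^h(T_0)\le1-e^{-2}\approx0.865$.

**Theorem 3.** *Assume (N), and suppose that all individual risks are at most $p<1$. Let $h$ be any tilting function.*

*(a) For every hazard ratio summary $\beta$, the variance $W$ of every regular estimator of $\mathbf L\beta$ satisfies*
$$W\ \ge\ \frac{1}{\kappa_h^2\,E(Hr)}\ \ge\ \frac{1-p}{\kappa_h^2}\,V_{\rm OW}. \tag{4}$$
*In particular, $W\ge(1-p)V_{\rm OW}$ when $p\le1-e^{-2}$.*

*(b) With $\mathbf e=(e_0,\ldots,e_J)'$, every PH-regular estimator satisfies*
$$W\ge\kappa_h^{-2}\operatorname{tr}(\mathbf L\mathcal I^{+}\mathbf L'),\qquad \mathcal I=E[r\{\operatorname{diag}(\mathbf e)-\mathbf e\mathbf e'\}],$$
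*where $+$ denotes the Moore–Penrose inverse. For two treatments this gives (4).*

*(c) For each $p\in(0,1-e^{-2}]$, the factor $1-p$ is best possible in (a) for every $J$, and in (b) for $J=1$.*

Theorems 1 and 3 have a simple joint reading. OW attains $1/E(H\times\text{risk})$, and when $\kappa_h=1$ no competitor can go below $1/E(H\times\text{odds})$.

With three treatments, an estimator can use PH to chain comparisons made at different times in different patients. Its estimand may then violate (S2), and the guarantee is lost.

**Proposition 1.** *Let $J=2$ and $0<p\le1/2$. There are laws satisfying (N), with individual risks $p$, and PH-regular estimators for $h\equiv1$, for which $W/V_{\rm OW}$ is arbitrarily small.*

Even these estimators cannot improve on OW in the worst case.

**Theorem 4.** *Fix the law of $(X,Z)$, the function $G$, and an attainable event probability $\bar q$. Let $\mathcal N$ be the class of laws satisfying (N) and $E(H\delta)/EH=\bar q$. Then $V(H)=1/(\bar q\,EH)$ throughout $\mathcal N$. There is a law in $\mathcal N$ at which, for every $h$, every PH-regular estimator satisfies*
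$$W\ge\frac{E(h^2/H)}{\bar q\,(Eh)^2}\ge\frac1{\bar q\,EH}.$$
*The second inequality is strict unless $h$ is almost surely proportional to $H$.*

Thus the OW Cox estimator is minimax over all pairs of a target population and a PH-regular estimator, and no other target population is minimax.

### 2.5 Nonzero effects and treatment-dependent censoring

We now drop (N), and we do not assume PH in any population. We assume instead, for all $z,j,x,t$, that
$$F_z(T_0\mid x)\le p<1,\qquad G_z(t)\ge(1-p)G_j(t),\qquad q_z(x)=\theta_z\,\xi_z(x)\,q(x), \tag{5}$$
for some function $q$, with $1\le\theta_z\le\Theta$ and $1\le\xi_z(x)\le\Xi$. Thus $\Theta$ bounds the size of the effects and $\Xi$ bounds their heterogeneity. Put $\mathcal K(v)=4v/(1+v)^2$.

**Theorem 5.** *Assume (5). Let $h$ be any tilting function, and let $W$ be the variance of any regular estimator of $\mathbf L\tau^h$, where $\tau^h$ is the Cox limit.*

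*(a) For the pairwise criterion, $W\ge c_1V_{\rm OW}$, where $c_1>0$ depends only on $(J,\Theta,\Xi,p)$.*

*(b) For every $\mathbf L$ satisfying (2),*
$$W\ge\{\mathcal K(\Theta\Xi^4)-c_2\,p\}\,V_{\rm OW},$$
*where $c_2$ depends only on $J$ and an upper bound for $\Theta\Xi$.*

*(c) If the conditional hazards are $\theta_z\lambda(t\mid x)$, with $\lambda$ arbitrary and $1\le\theta_z\le\Theta$, then $W\ge\{\mathcal K(\Theta)-c_3p\}V_{\rm OW}$, where $c_3$ depends only on $(J,\Theta)$. In this model, the infimum of $W/V_{\rm OW}$ over laws, populations and regular estimators tends to $\mathcal K(\Theta)$ as $p\to0$.*

None of these constants depends on the propensity scores. The proofs are in the Appendix.

## 3 Numerical values of the bounds

Table 1 evaluates the null bounds. For example, if no patient has a risk above 10%, no change of population or estimator covered by Theorem 3(a) reduces the standard error by more than about 5%.

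**Table 1.** Worst-case efficiency of the OW Cox estimator under (N).

| Average risk $d$, or largest individual risk $p$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.50 | 0.80 |
|---|---|---|---|---|---|---|
| Against known balancing weights, $c(d)$ | 0.950 | 0.899 | 0.797 | 0.693 | 0.480 | 0.266 |
| Against regular estimators, $1-p$ | 0.950 | 0.900 | 0.800 | 0.700 | 0.500 | 0.200 |
| Largest reduction in standard error, $1-\sqrt{1-p}$ | 2.5% | 5.1% | 10.6% | 16.3% | 29.3% | 55.3% |

In the rare-event limit, the loss from a nonzero effect is of second order in the log hazard ratio. For $\Theta=1.25$, $1.5$, $2$ and $3$, the efficiency $\mathcal K(\Theta)$ is $0.988$, $0.960$, $0.889$ and $0.750$.

## 4 Discussion

This paper gives a justification of overlap weighting that belongs to the hazard ratio scale. For uncommon events, moderate effects and similar censoring, the OW Cox estimator of [1] is nearly as precise as any regular estimator of the Cox limit in any population, although it uses no outcome model. No such statement holds for risk differences, whose variance can be made arbitrarily small by targeting patients with very low risk.

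The bounds concern precision only. As in [2–4], different populations define different estimands, and the scientific question may call for a less precise one. We also assumed a correct propensity score model. Doubly robust methods [9] protect against its misspecification, which our bounds do not address.

The sharp constants hold under (N), or in the rare-event limit of the conditional Cox model. We have not determined the best constants for nonzero effects with common events or with heterogeneous effects, and the constants $c_1,c_2,c_3$ are not optimized. Theorem 5 does not cover estimators that are valid only under PH. Covariate-dependent censoring would need a separate analysis.

## Appendix A. Proofs

### A.1 Setup and linearization

Fix $h$. Time integrals without limits are over $[0,T_0]$. Define
$$m_z(t)=G_z(t)E\{hf_z(t\mid X)\},\qquad y_z(t)=G_z(t)E\{hS_z(t\mid X)\},\qquad \pi_z(t)=\frac{e^{\tau_z}y_z(t)}{\sum_je^{\tau_j}y_j(t)},$$
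and $D_z=\int m_z\,dt=E(hq_z)$. A subscript $+$ denotes a sum over treatments. We write $D_z^h$ when two populations are compared. The population version of (1) is
$$\sum_z\int(\mathbf u_z-\pi)\,m_z\,dt=0,\qquad\text{that is,}\qquad D_z=\int\pi_zm_+\,dt\ \text{ for all }z. \tag{A.1}$$
Its left side is the gradient of $\sum_zD_z\tau_z-\int\log(\sum_je^{\tau_j}y_j)\,m_+\,dt$. On $\{\tau_0=0\}$ this function is strictly concave and tends to $-\infty$ at infinity, because $D_z>0$ and $y_z\ge y_z(T_0)>0$. Hence $\tau^h$ is the unique root. At this root, define
$$A=\int\{\operatorname{diag}(\pi)-\pi\pi'\}m_+\,dt,\qquad B_z(t)=\int_0^t\frac{\pi_zm_+}{y_z}\,dv,\qquad g_z(t)=\mathbf LA^+\{\mathbf u_z-\pi(t)\},$$
$$\varphi_z=\delta\,g_z(U)-\int_0^Ug_z\,dB_z,\qquad \psi=w_Z(X)\,\varphi_Z .$$
The kernel of $A$ is spanned by the vector of ones.

**Lemma 1 (Linearization).**

*(i) If $E(h^2/H)<\infty$, then $\mathbf L\hat\tau^h$ with true weights has influence function $\psi$.*

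*(ii) For any $h$, the derivative of $\mathbf L\tau^h$ in a smooth submodel with bounded score $\sigma$ is $E(\psi\sigma')$.*

*(iii) Let $h=H$, $v_z(x)=E(\varphi_z\mid X=x,Z=z)$ and $\tilde\psi=\omega_Z(v_Z-\omega_Zv_+)$. With estimated weights the influence function is $\psi-\Pi\tilde\psi$, where $\Pi$ is the projection on the span of the logistic scores.*

*Proof.* The derivative of the left side of (A.1) in $\tau$ is $-A$. Its derivative in a direction $(\dot m_z,\dot y_z)$ is
$$\sum_z\int(\mathbf u_z-\pi)(\dot m_z\,dt-\dot y_z\,dB_z). \tag{A.2}$$
The implicit function theorem gives (ii).

Part (i) is the expansion of Lin and Wei [17] and Binder [18]. It needs only $E(w_Z^2)<\infty$ here. Indeed, (1) depends on the data through the weighted event and at-risk processes of each group. These are Donsker with envelope $w_Z$. The map from them to the estimating function is Hadamard differentiable with derivative (A.2), because the $y_z$ are bounded away from zero [19, Lemma 20.10].

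For (iii), the overlap weights are bounded, and they are Lipschitz in the logistic parameter $\gamma$ with a square-integrable constant. The same expansion therefore holds with the additional term
$$E\{\psi\,(\partial_\gamma\log\omega_Z)'\}\,I_\gamma^{-1}s_\gamma,$$
where $s_\gamma$ and $I_\gamma$ are the logistic score and information; see also [1, 15]. Perturb the linear predictors by $a_z(x)$. The score is $a_Z-\sum_je_ja_j$, and the derivative of $\log\omega_z$ is $-(a_z-\sum_j\omega_ja_j)$. Also $E(\tilde\psi\mid X)=H\sum_z(v_z-\omega_zv_+)=0$. Hence
$$E\Big\{\psi\Big(a_Z-\sum_j\omega_ja_j\Big)\Big\}=E\Big\{H\sum_za_z(v_z-\omega_zv_+)\Big\}=E\Big\{\tilde\psi\Big(a_Z-\sum_je_ja_j\Big)\Big\}.$$
The additional term is thus $-E(\tilde\psi s_\gamma')I_\gamma^{-1}s_\gamma=-\Pi\tilde\psi$. ∎

**Lemma 2 (Information bound).** *Suppose that individual risks are at most $p<1$. The submodel (3) has the bounded score $\sigma[b_Z]$, where*
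$$\sigma[b]=\delta\,b(U,X)-(1-\delta)\frac{\int_0^Ub(t,X)f_Z(t\mid X)\,dt}{S_Z(U\mid X)}.$$
*Let $r_z(x)=E\{F_z(C\mid x)/S_z(C\mid x)\mid Z=z\}$. For scalar $b$,*
$$E(\sigma[b]^2\mid X=x,Z=z)\le r_z(x)\sup_tb(t,x)^2,\qquad r_z(x)\le\frac{q_z(x)}{1-p}. \tag{A.3}$$
*If the submodel has nonsingular information $I$ and the estimand has derivative $\Delta$, then every estimator that is regular in it satisfies*
$$W\ge\operatorname{tr}(\Delta I^{-1}\Delta'). \tag{A.4}$$

*Proof.* The part of the likelihood that involves $\epsilon$ is $(f_Z^\epsilon)^\delta(S_Z^\epsilon)^{1-\delta}$. Since $S_z\ge1-p$, the likelihood ratio is $1+\epsilon'\sigma[b_Z]+O(\|\epsilon\|^2)$ uniformly. The submodel is therefore well defined for small $\epsilon$ and differentiable in quadratic mean.

Given $X=x$, $Z=z$ and $C$, the second moment of $\sigma[b]$ is
$$\int_0^Cb^2f_z\,dt+\frac{(\int_0^Cbf_z\,dt)^2}{S_z}\le\Big(F_z+\frac{F_z^2}{S_z}\Big)\sup_tb^2=\frac{F_z}{S_z}\sup_tb^2,$$
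with $F_z$ and $S_z$ evaluated at $(C\mid x)$. Averaging over $C$ gives (A.3).

Finally, the convolution theorem [19, Theorem 8.8] states that, in such a model, the limit law of a regular estimator is the convolution of $N(0,\Delta I^{-1}\Delta')$ with a probability law. This gives (A.4). ∎

### A.2 Proof of Theorems 1 and 2

Under (N), we have $\tau^h=0$, $\pi_z=1/(J+1)$, $B_z=\Lambda^h$ and $g_z=\ell_z/E(h\delta)$. With $M=\delta-\Lambda^h(U)$,
$$\psi=\frac{w_Z\,\ell_Z\,M}{E(h\delta)},\qquad V(h)=\frac{E(h^2M^2/H)}{\{E(h\delta)\}^2}. \tag{A.5}$$
The second formula uses $(U,\delta)\perp Z\mid X$ and $\sum_ze_zw_z^2=h^2/H$.

*Proof of Theorem 1.* Since $y\,d\Lambda^h=m\,dt$,
$$E\{h\Lambda^h(U)^2\}=2\int\Lambda^h\,y\,d\Lambda^h=2E\{h\delta\Lambda^h(U)\}.$$
Thus $E(hM^2)=E(h\delta)$. Taking $h=H$ in (A.5) gives $V(H)=1/E(H\delta)$.

In Lemma 1(iii), $v_z=\ell_zE(M\mid X)/E(H\delta)$, so $v_+=0$ and $\tilde\psi=E(\psi\mid X,Z)$. The logistic scores are functions of $(X,Z)$, so $\Pi\tilde\psi=\Pi\psi$. Hence $\tilde V=E\|\psi-\Pi\psi\|^2\le V(H)$. ∎

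*Proof of Theorem 2.* On $(0,1]$, $\rho(u)=u/(e^u-1)$ is decreasing. For $u>1$, we have $\rho(u)=(2/e-ue^{-u})/(1-e^{-u})$. Its derivative has the sign of $u-1-\rho(u)$, which is the sign of $u-1+e^{-u}-2/e$. So $\rho$ decreases up to $u_*$ and increases afterwards, and $\rho(u_*)=u_*-1$.

(a) By Theorem 1, (A.5) and the Cauchy–Schwarz inequality,
$$\frac{V(h)}{V(H)}=\frac{E(h^2M^2/H)\,E(H\delta)}{\{E(h\delta)\}^2}\ge\left\{\frac{E(h\delta|M|)}{E(h\delta)}\right\}^2. \tag{A.6}$$
The censoring time is independent of $(T,X)$. Conditioning on it and substituting $v=\Lambda^h(t)$ gives
$$\frac{E(h\delta|M|)}{Eh}=E\int_0^{\Lambda^h(C)}|1-v|e^{-v}dv\ \ge\ \sqrt{c(d)}\;E\{1-e^{-\Lambda^h(C)}\}=\sqrt{c(d)}\;\frac{E(h\delta)}{Eh},$$
because $\Lambda^h(C)\le-\log(1-d)$.

(b) Let $u=\min\{-\log(1-d),u_*\}$, and rescale time so that $T_0=u$. Take $C\equiv u$ and $T$ unit exponential. Divide $[0,u]$ into $k$ equal cells, and add the cell $(u,\infty)$. Let $X$ be the cell that contains $T$, and let $t_X$ be its left endpoint.

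Every number in $(0,(J+1)^{-2}]$ is the value of $H$ for some propensity vector. For small $\eta$ we can therefore arrange $H=\eta(|1-t_X|+1/k)$ on the first $k$ cells and $H=\eta k$ on the last. Take $h\equiv1$ and let $k\to\infty$. By dominated convergence, both $\eta E(M^2/H)$ and $E(H\delta)/\eta$ tend to $E(\delta|1-T|)$. The ratio in (A.6) then tends to $\rho(u)^2=c(d)$.

If instead $T$ is independent of $X$, then $V(1)/V(H)=E(1/H)\,EH$, which is unbounded over designs. ∎

### A.3 Proof of Theorem 3

Put $s(t)=1-\Lambda^h(t)$, so that $|s|\le\kappa_h$. Let $\iota(x)=E(\sigma[s]^2\mid X=x)$. By (A.3),
$$\iota\le\kappa_h^2\,r\le\kappa_h^2\,q/(1-p). \tag{A.7}$$
Also $\iota(X)>0$ with positive probability, because $s\ne0$ almost everywhere for $dF^h$.

(a) By (S2), $\dot\beta_z(b_0,\ldots,b_J)=0$ whenever $b_z=b_0$. By linearity, $\dot\beta_z=\Phi_z(b_z-b_0)$ for a linear functional $\Phi_z$. Applying (S2) with $b_j=b_k$ and $b_0=0$ shows that $\Phi_1,\ldots,\Phi_J$ are one functional $\Phi$. The curve $(S^h)^{\exp(\epsilon)}$ has density $f^h\{1+\epsilon s+O(\epsilon^2)\}$, so (S1) gives $\Phi(s)=1$. By (2), $\mathbf L\dot\beta=\sum_z\ell_z\Phi(b_z)$.

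Now share the perturbation $s$ among the treatments in proportion to the overlap weights:
$$f_z^\epsilon(t\mid x)=f(t\mid x)\{1+\epsilon_z\,\omega_z(x)\,s(t)\},\qquad\epsilon\in\mathbb R^{J+1}.$$
The marginal density of group $z$ becomes $f^h(1+\epsilon_z\bar\omega_zs)$, where
$$\bar\omega_z(t)=E\{h\omega_zf(t\mid X)\}/E\{hf(t\mid X)\},$$
with $\bar\omega_z=1/(J+1)$ where the denominator vanishes. The derivative of $\mathbf L\beta$ in $\epsilon_z$ is $a_z\ell_z$, with $a_z=\Phi(\bar\omega_zs)$. Since $\sum_z\bar\omega_z=1$, we have $\sum_za_z=1$, whatever $h$ and $\beta$ are.

The information is diagonal, with entries $I_z=E(e_z\omega_z^2\iota)=E(H\omega_z\iota)>0$. By (A.4) and the Cauchy–Schwarz inequality,
$$W\ge\sum_z\frac{a_z^2}{I_z}\ge\frac1{\sum_zI_z}=\frac1{E(H\iota)}.$$
Combining this with (A.7) and Theorem 1 proves (4). If $p\le1-e^{-2}$, then $\Lambda^h(T_0)\le2$ and $\kappa_h=1$.

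(b) Let $\epsilon_0=0$ and $\bar\epsilon(x)=\sum_je_j(x)\epsilon_j$. Put $f_0^\epsilon(t\mid x)=f(t\mid x)\{1-\bar\epsilon(x)s(t)\}$, and let $S^{h,\epsilon}$ be its marginal survival curve in the population $h$. Put
$$f_z^\epsilon(t\mid x)=f_0^\epsilon(t\mid x)\,e^{\epsilon_z}\,S^{h,\epsilon}(t)^{\exp(\epsilon_z)-1}.$$
The marginal curve of group $z$ is exactly $(S^{h,\epsilon})^{\exp(\epsilon_z)}$. So PH holds, with $\tau^h=\epsilon$. Moreover,
$$f_z^\epsilon=f\{1+(\epsilon_z-\bar\epsilon)s+O(\|\epsilon\|^2)\}.$$
The information is the quadratic form $E\{\iota\sum_ze_z(\epsilon_z-\bar\epsilon)^2\}$. It is positive definite on $\{\epsilon_0=0\}$ and at most $\kappa_h^2\,\epsilon'\mathcal I\epsilon$. The rows of $\mathbf L$ are contrasts, so (A.4) gives the claim. When $J=1$, we have $H=e_0e_1$ and $\operatorname{tr}(\mathbf L\mathcal I^+\mathbf L')=1/E(Hr)$.

(c) Take $C\equiv T_0$ and two strata. Stratum $a$ has probability $\eta$, risk $p$ and equal propensities, so that $H_a=(J+1)^{-2}$. Stratum $b$ has risk zero and $H_b=\eta^2$. Then $V(H)=1/(\eta pH_a)$.

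Let $h\equiv1$. Let $\hat F_z$ be the event proportion of group $z$, standardized to the sample frequencies of the strata. Estimate the log ratios of cumulative hazards by differences of $\log\{-\log(1-\hat F_z)\}$. By the delta method this estimator is regular, and hence PH-regular. The sampling error of the stratum frequencies cancels in contrasts. Therefore, as $\eta\to0$,
$$W=\frac{\eta\,p(1-p)/H_a}{\{(1-\eta p)\log(1-\eta p)\}^2},\qquad \frac W{V(H)}\to1-p.$$

For estimated weights, $\Pi\tilde\psi$ is a function of $(X,Z)$. With $M=\delta-\Lambda^H(U)$, this gives
$$\tilde V\ge E\|\psi-E(\psi\mid X,Z)\|^2=V(H)\operatorname{Var}(M\mid X=a)/p.$$
As $\eta\to0$, $\Lambda^H$ converges uniformly to the cumulative hazard of stratum $a$, so $\operatorname{Var}(M\mid X=a)\to p$. Hence $\tilde V/V(H)\to1$. ∎

### A.4 Proof of Proposition 1 and Theorem 4

*Proof of Proposition 1.* Let $C\equiv T_0=2$, and take two equally likely strata with risk $p$. In stratum $a$, events are uniform on $[0,1]$ and $e_0=\eta$. In stratum $b$, events are uniform on $(1,2]$ and $e_1=\eta$. All other propensities equal $(1-\eta)/2$. Then $H$ is constant and at most $\eta$. As in the last proof,
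$$V_{\rm OW}\ge E\{\operatorname{Var}(M\mid X)\}/(Hp^2).$$
The numerator is positive and free of $\eta$, so $V_{\rm OW}\to\infty$ as $\eta\to0$.

Let $\hat S_z$ be the empirical survival curve of group $z$, standardized over the strata. Estimate $\exp(\tau_1-\tau_2)$ by $\log\hat S_1(1)/\log\hat S_2(1)$. Estimate $\exp(\tau_0-\tau_2)$ by the root $\theta$ nearest to one of
$$\hat S_2(1)^\theta-\hat S_2(2)^\theta=\hat S_0(1)-\hat S_0(2).$$
Both equations hold for the true curves under PH. At the null, the derivative of the left side in $\theta$ is nonzero, because $v\log v$ is strictly increasing on $[1/2,1]$. The estimator is thus locally a smooth function of sample proportions, and it is PH-regular.

The two rare cells enter only through the events of group 1 in stratum $b$ during $[0,1]$, and those of group 0 in stratum $a$ during $(1,2]$. Both have probability zero and contribute no variance. So $W$ stays bounded as $\eta\to0$. ∎

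*Proof of Theorem 4.* The first claim is Theorem 1. Take any law in $\mathcal N$ and replace $f(t\mid x)$ by $f^H(t)$. The new law is in $\mathcal N$, and its survival curve $S$ does not depend on $x$. For bounded $k_z\ge0$ with $E(hk_z)>0$, set
$$S_z^\epsilon(t\mid x)=S(t)+\frac{k_z(x)\,Eh}{E(hk_z)}\big\{S(t)^{\exp(\epsilon_z)}-S(t)\big\}.$$
This is a smooth submodel. Its marginal curves are $S^{\exp(\epsilon_z)}$, so PH holds and $\mathbf L\tau^h=\mathbf L\epsilon$.

The score for $\epsilon_z$ is $\mathbf 1\{Z=z\}\,k_zM\,Eh/E(hk_z)$, and $E(M^2\mid X,Z)=\bar q$. By (A.4),
$$W\ge\sum_z\frac{\{E(hk_z)\}^2}{\bar q\,(Eh)^2E(e_zk_z^2)}.$$
Take $k_z=\min(h/e_z,N)$, so that $e_zk_z^2\le hk_z$, and let $N\to\infty$. This gives the first inequality. The second is the Cauchy–Schwarz inequality $(Eh)^2\le E(h^2/H)\,EH$, with equality only when $h\propto H$. ∎

### A.5 Proof of Theorem 5

Define
$$R(h)=\sum_z\frac{E(h^2q_z/e_z)}{(D_z^h)^2}.$$
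For part (b), we show that $V_{\rm OW}$ is close to $R(H)$, that $W$ is nearly at least $R(h)$, and that $R(h)\ge\mathcal K(\Theta\Xi^4)R(H)$. We may assume $p\le1/2$, since otherwise (b) is trivial with $c_2\ge2$. In Steps 1–3, implied constants depend only on $J$ and an upper bound for $\Theta\Xi$. Because $q_z\le\Theta\Xi\,q_j$, each $D_z$ is comparable to $D_+$.

*Step 1: the influence function.* By (5), $y_z/y_j$ lies between $(1-p)^2$ and $(1-p)^{-2}$. The same bounds hold for the ratio of $\pi_z(t)$ to $e^{\tau_z}/\sum_je^{\tau_j}$. By (A.1), $\bar\pi_z=D_z/D_+$ is an average of $\pi_z(t)$ over time. Hence
$$(1-p)^4\le\pi_z(t)/\bar\pi_z\le(1-p)^{-4}. \tag{A.8}$$
Let $\bar A=D_+\{\operatorname{diag}(\bar\pi)-\bar\pi\bar\pi'\}$. We have $v'\{\operatorname{diag}(\pi)-\pi\pi'\}v=\min_a\sum_z\pi_z(v_z-a)^2$, so (A.8) gives
$$(1-p)^4\bar A\preceq A\preceq(1-p)^{-4}\bar A.$$
The nonzero eigenvalues of $\bar A$ are comparable to $D_+$, and $\bar A\mathbf u_z=D_z(\mathbf u_z-\bar\pi)$. It follows that $g_z(t)=\{\ell_z+O(p)\}/D_z$ uniformly in $t$.

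Next, $B_z(T_0)\le(1-p)^{-2}\sum_j\Lambda_j^h(T_0)=O(p)$. By (A.1),
$$E\big[h\,E\{B_z(U)\mid X,Z=z\}\big]=\int y_z\,dB_z=D_z. \tag{A.9}$$
The bounds on $g_z$ and $B_z$ give
$$D_z\varphi_z=\delta\{\ell_z+O(p)\}+O\{B_z(U)\}=\delta\ell_z+O(p). \tag{A.10}$$

*Step 2: the OW variance.* Suppose $H\le h\le\Theta H$, so that $w_z\le\Theta$ and $\sum_zw_z\ge1$. Then $R(h)$ is comparable to $1/D_+$. By (A.10),
$$D_z^2\|\varphi_z\|^2=\delta+O(p)\{\delta+B_z(U)\}.$$
Together with (A.9), this gives
$$V(h)=R(h)+O(p)/D_+=\{1+O(p)\}R(h). \tag{A.11}$$

Now let $h=H$. By (A.9) and (A.10), $\|v_z\|=O(p)/D_+$ and $E(H\|v_z\|)=O(1)$. Hence $E(H\|v_z\|^2)=O(p)/D_+$. Since $e_z\omega_z^2\le H$, both $\tilde\psi$ and $E(\psi\mid X,Z)$ have mean square $O(p)/D_+$. Therefore
$$\tilde V-V(H)=-2E\{E(\psi\mid X,Z)'\,\Pi\tilde\psi\}+E\|\Pi\tilde\psi\|^2=O(p)/D_+,$$
and $V_{\rm OW}=\{1+O(p)\}R(H)$.

*Step 3: the competitor.* Let $h$ be arbitrary. Use the submodel
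$$f_z^\epsilon(t\mid x)=f_z(t\mid x)\{1+\epsilon_zk_z(x)\}, \tag{A.12}$$
with $k_z=\min(h/e_z,N)$. The score for $\epsilon_z$ is $\mathbf 1\{Z=z\}k_z\sigma[1]$. Given $X$ and $Z=z$, the means of $\delta\sigma[1]$ and $|\sigma[1]|$ are $q_z$ and $2q_z$. By Lemma 1(ii) and (A.10), the derivative of $\mathbf L\tau^h$ in $\epsilon_z$ is
$$E(hk_zq_z)\{\ell_z+O(p)\}/D_z .$$
The information is diagonal. By (A.3) and $e_zk_z^2\le hk_z$, its entries satisfy $0<I_z\le E(hk_zq_z)/(1-p)$. Applying (A.4) and letting $N\to\infty$ gives $W\ge\{1-O(p)\}R(h)$.

*Step 4: comparison of $R(h)$ and $R(H)$.* Choose the treatment $j$ that maximizes $D_z^h/D_z^H$. On $\{q>0\}$, define
$$\chi(x)=\sum_z\omega_z(x)\,\frac{q_z(x)}{q_j(x)}\,\frac1{(D_z^H)^2}.$$
Then $R(H)=E(Hq_j\chi)$. By the choice of $j$ and the Cauchy–Schwarz inequality,
$$R(h)\ge\Big(\frac{D_j^H}{D_j^h}\Big)^2E\Big(\frac{h^2}Hq_j\chi\Big)\ge\frac{(D_j^H)^2}{E(Hq_j/\chi)}.$$
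Let $\nu$ be the law of $X$ tilted by $Hq_j$. We have shown that $R(H)/R(h)\le E_\nu(\chi)\,E_\nu(1/\chi)$.

Write $D_z^H=\theta_z\bar\xi_zE(Hq)$, with $1\le\bar\xi_z\le\Xi$. Up to a constant factor, $\chi$ is a convex combination of the numbers
$$\frac{\xi_z(x)}{\theta_z\,\xi_j(x)\,\bar\xi_z^{\,2}}\in[\Theta^{-1}\Xi^{-3},\ \Xi].$$
Kantorovich's inequality states that $E(\chi)E(1/\chi)\le1/\mathcal K(b/a)$ when $0<a\le\chi\le b$; see [20] for its classical use in efficiency bounds. It gives $R(h)\ge\mathcal K(\Theta\Xi^4)R(H)$. Steps 2–4 prove (b).

*Proof of (a).* Now let $p<1$ be arbitrary, and allow constants to depend on it. The argument of Step 1 gives $\|g_z\|\lesssim1/D_+$ and $B_z(T_0)\lesssim1$. The argument of Step 2 then gives $V_{\rm OW}\lesssim1/D_+^H$.

For the competitor, use (A.12) with $k_z=\omega_z$. By (A.3),
$$I_z\le E(H\omega_zq_z)/(1-p)\lesssim D_+^H.$$
Since $\sum_z\omega_z=1$ and the $q_z$ are comparable, some $z$ satisfies $E(h\omega_zq_z)\gtrsim D_+^h$. Let $\mathbf d$ be the derivative (A.2) in that $\epsilon_z$. Here
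$$\dot m_z=G_zE(h\omega_zf_z)\ge0,\qquad \dot y_z=-G_zE(h\omega_zF_z)\le0,$$
and $1-\pi_z\gtrsim1$ by (A.8). So the $z$th coordinate of $\mathbf d$ is at least a positive constant times $D_+^h$.

The coordinates of $\mathbf d$ sum to zero and $\|A\|\le D_+^h$, so $\|A^+\mathbf d\|\gtrsim1$. For the pairwise criterion, $\|\mathbf Lv\|^2=(1+1/J)\|v\|^2$ whenever the coordinates of $v$ sum to zero. By (A.4),
$$W\ge\|\mathbf LA^+\mathbf d\|^2/I_z\gtrsim1/D_+^H\gtrsim V_{\rm OW}.$$

*Proof of (c).* Here $q_z(x)=\theta_z\int G_z(t)S_z(t\mid x)\lambda(t\mid x)\,dt$. So (5) holds with
$$q(x)=(1-p)^2\int\max_jG_j(t)\,\lambda(t\mid x)\,dt,\qquad\Xi=(1-p)^{-2}.$$
We may again assume $p\le1/2$. Then $\Xi\le4$ and $\mathcal K(\Theta\Xi^4)\ge(1-p)^8\mathcal K(\Theta)$, so the bound follows from (b).

For sharpness, take $C\equiv T_0$, a constant $\lambda$, $\theta_0=1$, and $\theta_z=\Theta$ for $z\ge1$. Take two equally likely strata, with $e_0=\eta$ in the first and $e_1=\eta$ in the second. Within each stratum, let the remaining propensities be equal, so that $H$ is constant.

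The tilting function $H_\theta=\{\sum_z1/(\theta_ze_z)\}^{-1}$ lies between $H$ and $\Theta H$. Its Cox estimator is regular, by Lemma 1(i) and (ii) and Le Cam's third lemma. As $\lambda\to0$, we have $q_z\sim\theta_z\lambda T_0$, and Step 2 gives
$$\frac{V(H_\theta)}{V_{\rm OW}}\to\frac1{E(H/H_\theta)\,E(H_\theta/H)}.$$
As $\eta\to0$, the ratio $H/H_\theta=\sum_z\omega_z/\theta_z$ tends to $1$ in the first stratum and to $1/\Theta$ in the second. The right side therefore tends to $\mathcal K(\Theta)$. ∎
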